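\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,microtype}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\HH}{\mathcal H}
\title{A note on two overlapping rectangles:\\
a short upper bound and a weaker elementary lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $B(F)$ be the prior-free zero-error external information complexity of
the $3\times3$ two-overlapping-rectangles function. Wunderlich proved
$2.1212661\ldots\le B(F)<2.130998318$ with two large computer certificates.
We give a self-contained proof of
$2.09<B(F)<\log_2 4.38=2.13093\ldots$ that can be checked with a calculator.
The upper bound is slightly stronger than his. It replaces a decision graph
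of more than three million nodes by a closed formula evaluated at seventeen
points. The lower bound is weaker than his, so only the upper half of his
theorem is recovered at full strength.
\end{abstract}

\section{Basic notions and notation}
\label{sec:model}
Alice and Bob each hold a symbol from $\{+,0,-\}$. The function $F$ is zero
when they hold opposite signs and one otherwise. Listing Alice's symbols as
$+,0,-$ and Bob's as $-,0,+$ gives the matrix
\[
F=\begin{pmatrix}0&1&1\\1&1&1\\1&1&0\end{pmatrix}
\]
of \cite{Wun26}. As in that paper, $(+,+)$ and $(-,-)$ are the \emph{cross}
inputs, $(0,0)$ is the \emph{center}, and the other four one-inputs are
\emph{adjacent}.

Protocols use private coins. A protocol is \emph{correct} if, on each of the
nine inputs, it almost surely reaches a leaf labeled with the value of $F$.
Writing $T$ for the transcript, we put
\[
B(F)=\frac1{\ln2}\,\max_\mu\ \inf_{\text{correct protocols}} I_\mu(XY:T).
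\]
Thus $B(F)$ is in bits. All other information quantities are in nats.

\subsection{States and masses}
Fix two positive starting vectors indexed by $(+,0,-)$, one for each player.
At a node of a protocol, let $r_i$ be the $i$th entry of Alice's starting
vector times the product of the probabilities of her messages so far on input
$i$. Define $c_j$ likewise for Bob. We call $(r,c)$ the \emph{state} and
$w_{ij}=r_ic_j$ the \emph{mass} of the input $(i,j)$. The probability of
reaching the node on that input is $w_{ij}$ divided by the starting mass.

A message of Alice writes $r$ as a sum of nonnegative vectors, one for each
child, and leaves $c$ unchanged. Every such decomposition can be implemented.
In particular, for $0\le a\le r$, Alice \emph{releases} $a$ if she says
``stop'' with probability $a_i/r_i$ on input $i$ and ``go on'' otherwise. The
children are the \emph{released state} $(a,c)$ and the state $(r-a,c)$.
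The same terms apply to Bob. States containing a zero vector are unreachable
and are discarded.

A reachable zero-leaf of a correct protocol is supported on a single input.
A one-leaf is supported in $\{+,0\}^2$, in $\{-,0\}^2$, in the middle row
$X=0$, or in the middle column $Y=0$.

\subsection{Entropy}
For nonnegative numbers with sum $S$, let
$\HH(w_1,\dots,w_k)=\sum_iw_i\ln(S/w_i)$, where terms with $w_i=0$ vanish.
We write $[a]_+=\max\{a,0\}$. We use the grouping rule
$\HH(x,y,z)=\HH(x,y)+\HH(x+y,z)$ and Gibbs' inequality
\begin{equation}\label{eq:gibbs}
\HH(x,y)\le x\ln(1/q_1)+y\ln(1/q_2)\qquad(q_1,q_2>0,\ q_1+q_2\le1).
\end{equation}
If $W_{ij}$ is the transcript law on input $(i,j)$ and $Q$ is any law on
transcripts, then for every prior
\begin{equation}\label{eq:radius}
I_\mu(XY:T)\le\sum_{ij}\mu_{ij}D(W_{ij}\Vert Q)\le\max_{ij}D(W_{ij}\Vert Q).
\end{equation}
Both \eqref{eq:gibbs} and \eqref{eq:radius} follow from the nonnegativity of
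relative entropy \cite{CT06}.

\section{Results and related work}
\label{sec:results}
The main theorem of \cite{Wun26} states that
\begin{equation}\label{eq:source}
2.1212661667\ldots\le B(F)<2.130998318.
\end{equation}
Its upper bound is read from a protocol graph with $3{,}278{,}123$ nodes.
Its lower bound rests on a polynomial with $45\times45$ coefficients and three
logarithmic corrections, checked on tens of thousands of cells.
We prove the following without either certificate.

\begin{theorem}[Upper bound]\label{thm:upper}
$B(F)<\log_2 4.38=2.13093\ldots$. In particular, the upper inequality in
\eqref{eq:source} holds.
\end{theorem}

\begin{theorem}[A weaker lower bound]\label{thm:lower}
$B(F)\ge\log_2\bigl(4+2e^{-0.3155}-2e^{-0.51}\bigr)>2.09$.
\end{theorem}

\subsection{Related literature}
The closest work is \cite{Wun26}, which contains the only proof of
\eqref{eq:source} known to us. From it we take the use of \eqref{eq:radius},
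the announced symmetry coin, and the separate treatment of the two
zero-inputs. Our reference prior is a rounded version of the one chosen there.

The tests in Section~\ref{sec:endgame} adapt the clock, or buzzer, protocol
for AND of Braverman, Garg, Pankratov, and Weinstein \cite{BGPW13}. Sending
many small messages along a curve, and evaluating their cost by an integral,
goes back to Ma and Ishwar \cite{MI11}.

Separately concave functions were used for information lower bounds in
\cite{MI13,BGPW13}; the underlying theory of bi-convexity is due to Aumann and
Hart \cite{AH86}. The product of two positive parts in
Lemma~\ref{lem:crossing} is a standard bi-convex function, and a variant
appears in Burkholder's work on martingale transforms \cite{Bur81}. Bounding
entropy leaf by leaf through the product structure of a transcript is the
method of \cite{RRP16} and \cite[Appendix~G]{Wun26}.

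\subsection{Contribution and limitations}
The main new ingredient is a continuation made of two nested buzzers, whose
concealed entropy has an elementary closed form. Seventeen such continuations
suffice for Theorem~\ref{thm:upper}. That proof still has a numerical step,
but all its data are in Table~\ref{tab:ladder}, and no equation has to be
solved to check them. No lemma of \cite{Wun26} is used.

We do \emph{not} reprove the lower inequality in \eqref{eq:source}:
Theorem~\ref{thm:lower} falls short of it by about $0.031$ bits. Our interval
is enough to place $B(F)$ strictly between the rectangle-size bound $2$ and
the deterministic value $2.269\ldots$ computed in \cite{Wun26}.

\paragraph{Organization.}
Section~\ref{sec:endgame} constructs the continuation, and
Section~\ref{sec:upper} deduces Theorem~\ref{thm:upper}.
Section~\ref{sec:lower}, which is independent of both, proves
Theorem~\ref{thm:lower}. The appendix lists intermediate numerical values.

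\section{A continuation with closed-form concealed entropy}
\label{sec:endgame}
At a leaf, let $S$ be the total mass of the six adjacent and cross inputs.
The \emph{gain} of a finite protocol run from a given state is
\[
G=\sum_{\text{leaves}}\ \sum_{(i,j)\text{ adjacent or cross}}
 w_{ij}\ln\frac S{w_{ij}}.
\]
Its \emph{cross gain} $G^\times$ is the part of this sum that comes from the
two cross inputs. Rescaling $r$ or $c$ rescales both gains by the same factor.

Consider a state with
\begin{equation}\label{eq:hyp}
r_0>0,\qquad r_0c_-\le r_+c_+,\qquad r_-c_0<r_+c_+,
\end{equation}
and two parameters $0<p<1$ and $0\le v<r_0$. Put
$\psi_q(u)=q^{-1}\ln(1+qu/r_+)$ and
\begin{gather*}
N=c_-\frac{1-p}p\Bigl[u-r_+\psi_p(u)\Bigr]_v^{r_0},\qquad
M=(r_++r_0)c_+-N,\qquad P=r_+c_0,\qquad K=r_-c_0,\\
L=\ln\Bigl(1+\frac PM\Bigr),\qquad
\beta=\int_0^1\ln\Bigl(1+\frac{bP}M\Bigr)\,db=\Bigl(1+\frac MP\Bigr)L-1,
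\end{gather*}
with $\beta=0$ if $P=0$. The proof below shows that $M\ge r_+c_+>0$.

\begin{proposition}[Nested buzzers]\label{prop:endgame}
From a state satisfying \eqref{eq:hyp} there are finite correct continuations
$\Pi_n$ whose gains and cross gains converge to
\begin{align}
G={}&\HH(P,M)+K\beta+c_+\HH(r_+,r_0)-N\ln(1-p)\notag\\
&+c_-\Bigl(\HH(v,r_-)+\Bigl[(r_++u)\psi_1(u)-(r_++pu)\psi_p(u)\Bigr]_v^{r_0}\Bigr),
\label{eq:G}\\
G^\times={}&r_+c_+\Bigl(\psi_1(r_0)+L-\frac KM(L-\beta)\Bigr)
-r_+c_-\Bigl[\psi_p(u)-\psi_1(u)\Bigr]_v^{r_0}
+r_-c_-\ln\Bigl(1+\frac v{r_-}\Bigr),\label{eq:Gx}
\end{align}
where the last term is zero if $r_-=0$. Moreover:
\begin{enumerate}
\item[(a)] if $M>2.1\,r_0c_0$ and $n$ is large, then $S\ge2.1\,w_{00}$ at
every leaf;
\item[(b)] the sum of $S$ over the leaves in the middle row is at least
$c_-(r_0-v)$.
\end{enumerate}
\end{proposition}

\begin{proof}
An outer buzzer tests for the zero-input $(+,-)$. Whenever Bob stops it, an
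inner buzzer tests for $(-,+)$.

\emph{The outer buzzer.} The function
\[
\gamma(u)=c_-\frac{(1-p)u}{r_++pu}
\]
is nondecreasing, and $\gamma(r_0)\le c_+$ by \eqref{eq:hyp}. Let
$u_k=v+k(r_0-v)/n$ for $0\le k\le n$. Put $g_0=0$, $g_k=\gamma(u_k)$ for
$1\le k\le n$, and $g_{n+1}=c_+$. For $0\le k\le n$ define
\[
\delta_k=g_{k+1}-g_k,\qquad
M_n=\sum_{j=0}^n(r_++u_j)\delta_j,\qquad
\lambda_k=\frac{(r_++u_k)\delta_k}{M_n}.
\]
Then $\sum\delta_k=c_+$, $\sum\lambda_k=1$, and $M_n\ge r_+c_+>K$. For a
continuous increasing $f$, summation by parts gives
\begin{equation}\label{eq:parts}
\sum_kf(u_k)\delta_k\longrightarrow c_+f(r_0)-\int_v^{r_0}\gamma\,df.
\end{equation}
Since $\int_v^{r_0}\gamma\,du=N$, it follows that $M_n\to M$.

For $k=n,n-1,\dots,0$, Alice's vector is $(r_+,u_k,r_-)$, and the players act
as follows.
\begin{itemize}
\item Bob releases $(\delta_k,\lambda_kc_0,0)$. The inner buzzer is run from
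the released state.
\item If $k\ge1$, Alice then releases $(0,u_k-u_{k-1},0)$. The released state
is a one-leaf in the middle row, with adjacent masses
$(u_k-u_{k-1})\cdot(g_k,c_-)$.
\end{itemize}
The leaves of the second kind give (b). At the end the state is
$((r_+,v,r_-),(0,0,c_-))$, and Alice says whether she holds $+$. If she does,
the output is zero. Otherwise they reach a one-leaf with masses $vc_-$ and
$r_-c_-$. This leaf contributes $c_-\HH(v,r_-)$ to \eqref{eq:G} and the last
term to \eqref{eq:Gx}.

\emph{The inner buzzer.} Drop the index $k$ and let $\kappa=K/M_n<1$. In the
released state, the input $(+,0)$ has mass $\lambda P$ and the input $(-,0)$
has mass $\lambda\kappa M_n$. The inputs $(+,+)$ and $(0,+)$ together have
mass $\lambda M_n$, divided in the ratio $r_+:u$.

Alice first releases $(1-\kappa)(r_+,u,0)$. Then, $n$ times in a row, Bob
releases $(0,\lambda c_0/n,0)$ and Alice releases $(\kappa/n)(r_+,u,0)$.
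Alice's releases are one-leaves in $\{+,0\}^2$, and Bob's are one-leaves in
the middle column. What remains is supported on the zero-input $(-,+)$.
So $\Pi_n$ is correct.

Group $(+,+)$ with $(0,+)$. Each one-leaf of the inner buzzer then has two
masses $\omega\cdot(bP,M_n)$ and center mass $\omega buc_0$, where
\[
(\omega,b)=
\begin{cases}
(\lambda(1-\kappa),\,1)&\text{at Alice's first release},\\
(\lambda\kappa/n,\,j/n),\quad j=n,\dots,1,&\text{at Bob's releases},\\
(\lambda\kappa/n,\,j/n),\quad j=n-1,\dots,0,&\text{at Alice's later releases}.
\end{cases}
\]
By the grouping rule, the inner buzzer has gain
$\delta\HH(r_+,u)+\lambda A_n$ and cross gain $\delta r_+(\psi_1(u)+A_n')$.
Here $A_n$ and $A_n'$ do not depend on $k$, and
\begin{align*}
A_n&\longrightarrow\Bigl(1-\frac KM\Bigr)\HH(P,M)
+\frac{2K}M\int_0^1\HH(bP,M)\,db=\HH(P,M)+K\beta,\\
A_n'&\longrightarrow\Bigl(1-\frac KM\Bigr)L+\frac KM\beta.
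\end{align*}
The first integral is evaluated using
$\frac d{db}\bigl(b\HH(bP,M)\bigr)=2\HH(bP,M)-M\ln(1+bP/M)$.

\emph{Summation.} Apply \eqref{eq:parts} to $f(u)=\HH(r_+,u)$. The limiting
gain, without the last leaf of the outer buzzer, is
\[
\HH(P,M)+K\beta+c_+\HH(r_+,r_0)
+\int_v^{r_0}\Bigl(\HH(\gamma,c_-)-\gamma\ln\frac{r_++u}u\Bigr)du.
\]
The definition of $\gamma$ gives
\begin{equation}\label{eq:curve}
(r_++u)\gamma=(1-p)u(\gamma+c_-),\qquad
(r_++u)c_-=(r_++pu)(\gamma+c_-).
\end{equation}
Hence the integrand equals
$-\gamma\ln(1-p)+c_-\ln\frac{r_++u}{r_++pu}$, and integration yields
\eqref{eq:G}. For \eqref{eq:Gx}, apply \eqref{eq:parts} to $f=\psi_1$ and use
$\gamma\psi_1'=c_-(\psi_p'-\psi_1')$.

\emph{The center.} Every leaf satisfies $w_{00}\le r_0c_0S/M_n$, which implies
(a). For the inner leaves this follows from $S\ge\omega M_n$. At Alice's outer
release with index $k$, Bob's middle coordinate is
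\[
c_0\sum_{j<k}\lambda_j\le\frac{c_0(r_++u_k)g_k}{M_n}
\le\frac{r_0c_0}{M_n}(g_k+c_-)
\]
by \eqref{eq:curve}. The remaining leaves have no center mass.
\end{proof}

\section{A seventeen-step protocol and the upper bound}
\label{sec:upper}
\subsection{The protocol}
Both starting vectors are $(800,1000,800)$. Alice announces a fair coin, which
decides whether the players exchange roles in all that follows. She then sends
the bit given by
\[
(800,1000,800)=\tfrac12(1160,1000,440)+\tfrac12(440,1000,1160).
\]
In words, she names her sign correctly with probability $29/40$, and names a
random sign if she holds $0$. After the second outcome the two signs are
exchanged in all that follows. By symmetry and scaling, the gains of the whole
protocol are those of its continuation from the single state
$((1160,1000,440),(800,1000,800))$.

From that state Bob and Alice alternately make the releases in
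Table~\ref{tab:ladder}. Column $r$ is the released vector, and column $c$ is
the current vector of the other player. Odd rows are Bob's releases and are
written in the order $(+,0,-)$. Even rows are Alice's and are written in the
order $(-,0,+)$. Thus column $c$ obeys
\[
c^{(k+1)}=c^{(k-1)}-\operatorname{reverse}(r^{(k)}),\qquad
c^{(0)}=(800,1000,800).
\]
Every row, as printed, satisfies \eqref{eq:hyp}. Since $F$ is invariant under
exchanging the players or the signs, the continuation $\Pi_n$ can be run from
each released state, with the releasing player in Alice's role and with the
listed $p$ and $v$. If nobody stops, Alice is left with $(1149,0,0)$ and Bob
with $(0,0,773)$, both in the order $(+,0,-)$, and they output zero. For each
$n$ this is a finite correct protocol.

\begin{table}[htbp]
\centering\small
\caption{The seventeen releases. The last three columns are in units of
$10^3$. The values of $G$ and $G^\times$ come from \eqref{eq:G} and
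\eqref{eq:Gx} and are accurate to within $0.01$.}
\label{tab:ladder}
\begin{tabular}{@{}rllrrrrr@{}}
\toprule
$k$&$r$&$c$&$p$&$v$&$M$&$G$&$G^\times$\\
\midrule
1&$(459,489,20)$&$(1160,1000,440)$&0.31&120&1039.1&1787.35&560.76\\
2&$(85,130,3)$&$(780,511,341)$&0.23&19&147.0&239.58&70.03\\
3&$(69,79,3)$&$(1157,870,355)$&0.27&17&162.0&261.83&82.62\\
4&$(77,130,3)$&$(777,432,272)$&0.19&17&141.2&212.52&63.71\\
5&$(62,78,2)$&$(1154,740,278)$&0.23&13&153.0&229.30&73.32\\
6&$(69,130,2)$&$(775,354,210)$&0.15&13&136.0&185.46&57.79\\
7&$(57,79,1)$&$(1152,610,209)$&0.19&9&148.9&204.13&67.15\\
8&$(56,120,2)$&$(774,275,153)$&0.11&11&121.2&146.28&48.83\\
9&$(49,74,1)$&$(1150,490,153)$&0.15&8&135.2&168.89&58.16\\
10&$(48,120,1)$&$(773,201,104)$&0.08&7&117.2&121.39&44.55\\
11&$(45,75,0)$&$(1149,370,105)$&0.11&0&132.7&147.84&54.23\\
12&$(38,110,0)$&$(773,126,59)$&0.04&0&106.0&90.26&38.14\\
13&$(32,60,0)$&$(1149,260,67)$&0.08&0&102.6&100.31&40.22\\
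14&$(34,120,0)$&$(773,66,27)$&0.02&0&113.7&76.95&38.47\\
15&$(24,55,0)$&$(1149,140,33)$&0.04&0&88.9&71.45&33.08\\
16&$(33,140,0)$&$(773,11,3)$&0.01&0&132.9&68.11&42.09\\
17&$(3,11,0)$&$(1149,0,0)$&any&0&16.1&8.36&5.31\\
\midrule
\multicolumn{6}{@{}l}{Sum}&4120.01&1378.46\\
\bottomrule
\end{tabular}
\end{table}

Every row has $M>2.1\,r_0c_0$. By Proposition~\ref{prop:endgame} we may
therefore fix $n$ so that $S\ge2.1\,w_{00}$ at every leaf and the total gains,
in units of $10^3$, satisfy
\begin{equation}\label{eq:totals}
4119.8<G<4120.2,\qquad 1378.2<G^\times<1378.7.
\end{equation}

\subsection{A bound for every prior}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In units of $10^3$, the starting mass is $800$ for an adjacent input, $640$
for a cross input, and $1000$ for the center. So $Q=S/4480$ is a probability
law on the leaves. By symmetry, the cross inputs have a common divergence
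$D_\times$ from $Q$, and the adjacent inputs have a common divergence $D_a$.
The definition of the gains gives
\[
D_\times=\ln7-\frac{G^\times}{1280},\qquad
D_a=\ln5.6-\frac{G-G^\times}{3200},\qquad
D(W_{00}\Vert Q)\le\ln\frac{4.48}{2.1}<0.76.
\]
Put $\Delta=D_\times-D_a$. From \eqref{eq:totals},
\[
0<\Delta<0.0034,\qquad
\tfrac27D_\times+\tfrac57D_a=1.7865219\ldots-\frac G{4480}<0.86693.
\]

We next adjust $Q$ so that the two divergences agree. Let $E$ be the set of
leaves supported in the middle row or the middle column. Cross inputs never
reach $E$. All adjacent inputs reach it with the same probability $m$, and
Proposition~\ref{prop:endgame}(b), applied to the first row of the table,
gives
\[
m\ge\frac{440\,(489-120)}{3200\cdot10^3}>\frac1{20}.
\]
Let $\theta=\Delta/m<0.07$. Multiply $Q$ by $e^{-\theta}$ on $E$ and divide by
the new total $C\le1$ to obtain a law $Q'$. Since $Q(E)=5m/7$,
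\[
\ln C\le-\tfrac57m(1-e^{-\theta})
\le-\tfrac57\Delta+\frac{5\Delta^2}{14m}<-\tfrac57\Delta+0.00009.
\]
Now $D(W_{ij}\Vert Q')=D(W_{ij}\Vert Q)+\theta W_{ij}(E)+\ln C$. For both
adjacent and cross inputs this equals
\[
D_\times+\ln C<0.86693+0.00009=0.86702.
\]
For the center it is less than $0.76+0.07$.

Finally put $s=e^{0.86702}$. Then $s<2.38$, because $\ln2.38=0.86710\ldots$.
All nine inputs have divergence at most $\ln(2+s)$ from the mixture
\[
\frac{W_{+-}+W_{-+}+sQ'}{2+s}.
\]
By \eqref{eq:radius}, $B(F)\le\log_2(2+s)<\log_24.38$.
\end{proof}

\section{An elementary lower bound}
\label{sec:lower}
Fix any correct protocol and take both starting vectors to be $(1,1,1)$. The
masses of each input then sum to one over the leaves. At a one-leaf at most
two adjacent inputs have positive mass; call their masses $x$ and $y$. Put
$z=w_{++}+w_{--}$ and $o=w_{00}$. Summing over one-leaves,
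\begin{equation}\label{eq:sums}
\sum(x+y)=4,\qquad\sum z=2,\qquad\sum o=1.
\end{equation}
A one-leaf with $z>0$ is a \emph{sign leaf}. It is supported in $\{+,0\}^2$ or
$\{-,0\}^2$ and satisfies $xy=oz$. Every other one-leaf is a \emph{middle
leaf}, supported in the middle row or column.

\subsection{One inequality from the tree structure}
For a sign $\sigma$, define
\[
\ell_\sigma(r)=r_\sigma-\tfrac{11}9r_{-\sigma}-\tfrac95r_0,\qquad
\Lambda(r,c)=\sum_{\sigma=\pm}\bigl[-\ell_\sigma(r)\,\ell_{-\sigma}(c)\bigr]_+.
\]

\begin{lemma}\label{lem:crossing}
The sum of $\Lambda$ over the one-leaves is at least $2$.
\end{lemma}
\begin{proof}
Fix $\sigma$, write $a=\ell_\sigma(r)$ and $b=\ell_{-\sigma}(c)$, and consider
\[
\Phi=[-a]_+[-b]_+-ab=[-ab]_+-[a]_+[b]_+.
\]
The first expression is subadditive in $r$ and in $c$ separately, and it
vanishes at the root. So the sum of $\Phi$ over the leaves of the tree
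truncated at any depth is nonnegative. Also $|\Phi|$ is at most a constant
times $\sum_{ij}w_{ij}$. Almost-sure termination therefore gives the same
inequality for the leaves of the whole tree.

At the leaves of the zero-input $(\sigma,-\sigma)$ we have
$[a]_+[b]_+=w_{\sigma,-\sigma}$, and these masses sum to one. Hence
$\sum[-ab]_+\ge1$. Zero-leaves do not contribute to this sum, since $ab>0$ at
each of them. Add the two choices of $\sigma$.
\end{proof}

\subsection{One inequality at each leaf}
Let $J=(x+y)\ln2-\HH(x,y)$, which is nonnegative.

\begin{lemma}\label{lem:leaf}
The quantity $J+0.612\,o+0.425\,z-\Lambda/10$ is nonnegative at a middle leaf
and at least $0.51(x+y)$ at a sign leaf.
\end{lemma}
\begin{proof}
At a middle leaf with $x\ge y$ we have $\Lambda/10\le[0.18x-0.22y]_+$. This is
at most $J$ by \eqref{eq:gibbs}, since $e^{0.18}+e^{-0.22}=1.9997\ldots<2$.

At a sign leaf,
\[
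\Lambda/10=\bigl[0.18x-0.22y+\tfrac{11}{90}z-0.324\,o\bigr]_+
+\bigl[0.18y-0.22x+\tfrac{11}{90}z-0.324\,o\bigr]_+.
\]
Let $k\in\{0,1,2\}$ be the number of positive brackets. If $k=1$, assume by
symmetry that the first is positive. Since $oz=xy$, the
arithmetic--geometric mean inequality gives
\[
(0.612+0.324k)\,o+\bigl(0.425-\tfrac{11}{90}k\bigr)z\ge2m_k\sqrt{xy},
\qquad(m_0,m_1,m_2)=\bigl(0.51,\sqrt{0.2834},0.47\bigr).
\]
This settles the case $x+y=0$. Otherwise put $t=y/(x+y)$. It suffices to show
that
\[
\varphi_k(t)=\ln2-\HH(t,1-t)+2m_k\sqrt{t(1-t)}+e_k(t)\ge0.51
\qquad(0\le t\le1),
\]
where $e_0=0$, $e_1(t)=0.4t-0.18$, and $e_2=0.04$.

With $\tau=t(1-t)$ we have $\varphi_k''=\tau^{-3/2}(\sqrt\tau-m_k/2)$. So
$\varphi_k$ is convex on a middle interval containing $[0.1,0.9]$ and concave
on the two end intervals. At $t=0$ and $t=1$ it is at least
$\ln2-0.18>0.51$. It remains to bound its minimum on the middle interval.
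For $k=0,2$ this minimum is $\varphi_k(1/2)=0.51$, by symmetry. For $k=1$,
\[
\varphi_1(0.29)=0.51011\ldots,\qquad
\varphi_1'(0.29)=-0.0026\ldots,\qquad
\varphi_1'(0.30)=0.017\ldots.
\]
The minimum is therefore attained in $[0.29,0.30]$ and exceeds
$0.5101-0.003\cdot0.01>0.51$.
\end{proof}

\subsection{The hard prior}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Sum Lemma~\ref{lem:leaf} over the one-leaves. By \eqref{eq:sums} and
Lemma~\ref{lem:crossing},
\begin{equation}\label{eq:key}
\sum\HH(x,y)+0.51\sum_{\text{sign leaves}}(x+y)
\le4\ln2+0.612+0.85-0.2=4(\ln2+0.3155).
\end{equation}
Give weight $a=\frac12e^{-0.3155}$ to each adjacent input, $b=1-e^{-0.51}$ to
each cross input, $1$ to each zero-input, and $0$ to the center. Dividing by
$\Omega=2+4a+2b$ gives a prior. At a sign leaf, grouping and \eqref{eq:gibbs}
give
\[
\HH(ax,ay,bz)\le a\HH(x,y)+0.51\,a(x+y)+bz\ln(1/b).
\]
At a middle leaf the left side is $a\HH(x,y)$, and a zero-leaf determines the
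input. Hence \eqref{eq:key} implies
\[
\Omega\,H(XY\mid T)\le4a\ln(1/a)+2b\ln(1/b)=\Omega\bigl(H(XY)-\ln\Omega\bigr).
\]
Every correct protocol thus reveals at least $\ln\Omega$ nats under this
prior. Finally, $\Omega=4.2578\ldots$ and $2^{2.09}=4.2574\ldots$.
\end{proof}

\section{Discussion and open problem}
The protocol has a simple shape. One player proposes a sign, with some noise.
The players then test gradually for one zero-input, and afterwards for the
other. The small third entries in column $r$ of Table~\ref{tab:ladder}
postpone part of the first test to the inner buzzer. We do not claim that
this shape, or the listed parameters, are optimal.

Beyond the product form of the masses, the lower bound uses the protocol tree
only through Lemma~\ref{lem:crossing}. It remains open to reach
$2.1212661\ldots$ by an argument of comparable length.

\section*{Disclosure of AI assistance}
This note was produced by an AI system. Its numerical values were worked out
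step by step from the displayed formulas; no program was run.

\appendix
\section{Intermediate values for the upper bound}
The table below lists $N$, the five summands $G_1,\dots,G_5$ of \eqref{eq:G},
and the three summands $G_1^\times,G_2^\times,G_3^\times$ of \eqref{eq:Gx}, in
the order in which they are displayed. All values are in units of $10^3$.
\begin{center}\small
\begin{tabular}{@{}rrrrrrrrrr@{}}
\toprule
$k$&$N$&$G_1$&$G_2$&$G_3$&$G_4$&$G_5$&$G_1^\times$&$-G_2^\times$&$G_3^\times$\\
\midrule
1&60.568&923.104&3.881&761.689&22.475&76.199&579.208&35.571&17.124\\
2&20.705&102.253&0.207&112.540&5.412&19.166&78.604&10.616&2.038\\
3&9.235&129.583&0.433&118.301&2.906&10.611&85.893&5.297&2.020\\
4&19.597&85.005&0.142&106.154&4.129&17.092&71.763&9.606&1.548\\
5&8.552&107.419&0.203&110.927&2.235&8.513&76.953&4.758&1.120\\
6&18.240&68.436&0.060&99.537&2.964&14.458&65.452&8.505&0.846\\
7&7.789&89.116&0.066&106.538&1.641&6.768&70.856&4.190&0.481\\
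8&15.021&48.111&0.034&85.207&1.750&11.181&54.808&6.546&0.573\\
9&6.244&67.523&0.041&95.103&1.015&5.203&61.057&3.230&0.336\\
10&12.638&34.129&0.008&77.694&1.054&8.503&49.415&5.079&0.216\\
11&5.212&52.210&0&91.216&0.607&3.802&56.827&2.596&0\\
12&8.377&19.726&0&65.169&0.342&5.020&41.235&3.093&0\\
13&3.155&29.546&0&68.297&0.263&2.202&41.697&1.481&0\\
14&5.353&11.074&0&62.841&0.108&2.929&40.215&1.744&0\\
15&1.882&14.428&0&55.738&0.077&1.210&33.877&0.793&0\\
16&0.858&2.506&0&65.168&0.009&0.431&42.332&0.247&0\\
17&0&0&0&8.358&0&0&5.310&0&0\\
\bottomrule
\end{tabular}
\end{center}

\begin{thebibliography}{BGPW13}
\bibitem[AH86]{AH86}
R.~J. Aumann and S.~Hart.
Bi-convexity and bi-martingales.
\emph{Israel J. Math.} 54 (1986), 159--180.

\bibitem[BGPW13]{BGPW13}
M.~Braverman, A.~Garg, D.~Pankratov, and O.~Weinstein.
From information to exact communication.
\emph{Proc.\ STOC} 2013; ECCC TR12-171.

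\bibitem[Bur81]{Bur81}
D.~L. Burkholder.
A geometrical characterization of Banach spaces in which martingale
difference sequences are unconditional.
\emph{Ann. Probab.} 9 (1981), 997--1011.

\bibitem[CT06]{CT06}
T.~M. Cover and J.~A. Thomas.
\emph{Elements of Information Theory}, second edition. Wiley, 2006.

\bibitem[MI11]{MI11}
N.~Ma and P.~Ishwar.
Some results on distributed source coding for interactive function computation.
\emph{IEEE Trans. Inform. Theory} 57 (2011); see also arXiv:0801.0756.

\bibitem[MI13]{MI13}
N.~Ma and P.~Ishwar.
The infinite-message limit of two-terminal interactive source coding.
\emph{IEEE Trans. Inform. Theory} 59 (2013), 4071--4094.

\bibitem[RRP16]{RRP16}
S.~Rajakrishnan, Sundara Rajan~S, and V.~Prabhakaran.
Lower bounds for interactive function computation via Wyner common information.
arXiv:1602.02390, 2016.

\bibitem[Wun26]{Wun26}
H.~Wunderlich.
A note on exact external information complexity.
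arXiv:2611.11488, 2026.
\end{thebibliography}
\end{document}
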